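\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\textbf{The market without commitment: a turnpike theorem for linear equilibria under hyperbolic discounting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decentralized one-good Ramsey model when households have CRRA utility, cannot commit, and use consumption rules that are linear in their own wealth. The technology is neoclassical with depreciation. The discount function is integrable and has a continuous, bounded, non-negative discount rate. Suppose that this rate declines with the horizon, or that relative risk aversion is at least one. We prove that there is then exactly one such equilibrium from every initial capital, and that it converges monotonically to a unique steady state. All the equilibrium paths are optimal for one fictitious planner with a constant discount rate. Nevertheless, unless utility is logarithmic, the speeds of convergence across a sufficiently rich family of technologies identify the whole discount function. With a declining rate, every generation gains by leaving any lower stable steady state of benevolent planners for the market. Finally, local determinacy holds for all admissible discount functions and technologies if and only if risk aversion is at least $1/3$.
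\end{abstract}

\section{Introduction}

This paper asks how much of classical growth theory survives in a competitive economy where the discount rate is not constant and nobody can commit. The decision-maker at time $t$ ranks consumption paths by
\[
\int_0^\infty h(s)\,u(c(t+s))\,ds ,
\]
and aggregate capital obeys
\[
\dot k=f(k)-c,\qquad k(0)=k_0>0 .
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(U)] $u'(c)=c^{-\gamma}$ for some $\gamma>0$.
\item[(F)] The net production function $f$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $f(0)=0$, $f''<0$, $f'(0+)=\infty$, and $f'(k_g)=0$ for some $k_g>0$.
\item[(H)] The discount function $h$ is positive and $C^1$ on $[0,\infty)$, with $h(0)=1$ and $H:=\int_0^\infty h<\infty$. Its discount rate $\delta:=-h'/h$ satisfies $0\le\delta\le\bar\delta$ for some constant $\bar\delta$.
\end{itemize}
We call $h$ \emph{hyperbolic} if $\delta$ is non-increasing.

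Ekeland and Lazrak \cite{EL06} defined subgame perfect equilibrium in this setting, and distinguished two versions of the growth problem. In the centralized version, successive planners play against one another. In the decentralized version, which goes back to Barro \cite{Barro}, each household plays against its own future selves at given prices, and prices clear the markets. For exponential $h$ both versions give the optimal path, and the theorem of Cass \cite{Cass} and Koopmans \cite{Koopmans} applies: the path exists, is unique, and converges monotonically to the modified golden rule. For other $h$ the two versions separate. Ekeland and Lazrak argued that the steady state of the planners is indeterminate, and they closed by asking whether equilibrium can be told apart from optimization by observing a trajectory.

We prove the analogue of the Cass--Koopmans theorem for the decentralized version, and we use it to answer that question for the market economy. As in \cite{Barro} and \cite{EL06}, households consume a fraction of their wealth. This fraction may depend on time in any continuous way, and aggregate paths are not assumed to be stationary, convergent or even bounded. If $h$ is hyperbolic or $\gamma\ge1$, there is nevertheless only one such equilibrium from each $k_0$. It converges monotonically to the stock $k^*$ defined by
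\begin{equation}
f'(k^*)=\rho,\qquad \rho:=1/H . \label{star}
\end{equation}
We do not require $h$ to be close to an exponential, or $k_0$ to be close to $k^*$.

The usual tools are not available. No optimization problem is known in advance to produce the equilibrium. There is no phase plane either, because the growth rate of consumption today depends on all future consumption. The main task is to exclude self-fulfilling fluctuations of arbitrary size. We do so by finding a time average to which the behavior of households gives one sign, and diminishing returns the opposite sign. Let $W$ be total wealth, $W^*$ its steady state value, and $r$ the interest rate. The quantity to average is $c\dot W$ when $\gamma\ge1$, and $(r-\rho)(W-W^*)$ when $\gamma<1$.

Section \ref{sdef} defines market equilibria. Section \ref{smain} characterizes them and states the main theorem. Section \ref{sind} shows that some restriction on $(\gamma,h)$ is needed: the steady state is locally determinate for all $h$ and $f$ exactly when $\gamma\ge1/3$. Section \ref{scomp} compares the market first with optimal growth and then with the planners. Section \ref{sconc} concludes. The longer proofs are in the appendices.

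The closest work is Barro's \cite{Barro}. He showed that with logarithmic utility the market behaves like a Ramsey economy with the constant rate $1/H$. For other CRRA utilities he found the steady state and an Euler equation with a variable effective discount rate, and described some features of the transition. We know of no earlier proof of global existence, uniqueness and convergence in that case. Krusell, Kuru\c{s}\c{c}u and Smith \cite{KKS} solved a parametric quasi-geometric economy in closed form, and discovered that the market gives higher welfare than the planner. Cabo, Mart\'{\i}n-Herr\'an and Mart\'{\i}nez-Garc\'{\i}a \cite{Cabo} make a similar comparison between balanced growth paths. Luttmer and Mariotti \cite{LM} study linear equilibria in an exchange economy, where consumption is exogenous, and our equation (IE) is the counterpart of their formula for the ratio of wealth to consumption. With more general time-inconsistent preferences, a competitive equilibrium can fail to exist even over three periods \cite{GG}. For the indeterminacy of the centralized version, see Krusell and Smith \cite{KS}, Karp \cite{Karp}, and Ekeland and Lazrak \cite{EL08}, who construct a continuum of equilibria for a mixture of two exponentials.

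\section{Market equilibria: definition\label{sdef}}

Given interest rates $r(t)$ and wages $w(t)$, the price at $t$ of the good delivered at $s$ and the present value of wages are
\[
P(t,s)=\exp\Big(-\int_t^s r\Big),\qquad N(t)=\int_t^\infty P(t,s)\,w(s)\,ds .
\]
A \emph{linear rule} tells a household with assets $a$ at time $t$ to consume $\lambda(t)(a+N(t))$. Under such a rule its wealth $a+N$ grows at the rate $r-\lambda$. By \cite[Sections 3 and 4.1]{EL06}, the rule is subgame perfect when marginal utility equals the marginal value of wealth, that is, when
\begin{equation}
\lambda(t)^{-\gamma}=\int_t^\infty h(s-t)\,\lambda(s)^{1-\gamma}\exp\Big[(1-\gamma)\int_t^s(r-\lambda)\Big]ds\qquad(t\ge0). \label{rec}
\end{equation}

\begin{definition}
A \textbf{market equilibrium} from $k_0>0$ is a pair $(k,\lambda)$ of positive functions on $[0,\infty)$, with $k$ of class $C^1$, $\lambda$ continuous and $k(0)=k_0$, which has the following property. At the competitive prices
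\[
r=f'(k),\qquad w=f(k)-kf'(k),
\]
the value $N$ is finite, equation (\ref{rec}) holds, and $\dot k=f(k)-\lambda\,(k+N)$.
\end{definition}

With a common linear rule, aggregate demand does not depend on the distribution of wealth, which justifies the use of a representative household. Linearity concerns only the household's own wealth at given prices. The relation between aggregate consumption and aggregate capital is unrestricted. Uniqueness below always refers to this definition, and we make no claim about non-linear or history-dependent individual strategies.

We write $W=k+N$ and $c=\lambda W$. In equilibrium,
\begin{equation}
\dot N=rN-w=rW-f(k),\qquad \dot W=rW-c . \label{budget}
\end{equation}

\section{Characterization and existence of market equilibria\label{smain}}

\subsection{Equilibrium characterization}

For an integrable function $a$ on $[0,\infty)$, set
\[
(a\star y)(t)=\int_0^\infty a(s)\,y(t+s)\,ds,\qquad \hat a(z)=\int_0^\infty a(s)e^{-zs}ds\quad(\Re z\ge0).
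\]
With a consumption path $c$ we associate
\[
x=c^{1-\gamma},\qquad X=h\star x,\qquad R=\frac{(-h')\star x}{h\star x}.
\]
The effective discount rate $R$ is a weighted average of $\delta$, so $0\le R\le\bar\delta$. If $c$ is constant, then $R=\rho$.

\begin{proposition}\label{pchar}
In a market equilibrium,
\begin{equation}
W=c^\gamma X, \tag{IE}
\end{equation}
and $(k,c)$ is a $C^1$ solution of
\begin{equation}
\dot k=f(k)-c,\qquad \gamma\,\frac{\dot c}{c}=f'(k)-R . \tag{DE}
\end{equation}
Conversely, let $(k,c)$ solve (DE) on $[0,\infty)$, stay in a compact subset of $(0,\infty)^2$, and satisfy $\limsup_{t\to\infty}k<k_g$. Then it comes from a market equilibrium.
\end{proposition}

\begin{proof}
By (\ref{budget}), $\exp\int_t^s(r-\lambda)=W(s)/W(t)$. This turns (\ref{rec}) into (IE). In particular $X$ is finite and $\lambda=x/X$. We have $|h'|\le\bar\delta h$, and $h(s-t)\le e^{\bar\delta t}h(s)$ for $s\ge t$. So $X(t)=\int_t^\infty h(s-t)x(s)\,ds$ is $C^1$ by dominated convergence, and
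\begin{equation}
\dot X(t)=R(t)X(t)-x(t)=\int_0^\infty(-h'(s))\,[x(t+s)-x(t)]\,ds . \label{Xdot}
\end{equation}
The logarithmic derivative of (IE) reads $r-\lambda=\gamma\dot c/c+R-\lambda$, which gives (DE).

Conversely, define $W$ by (IE). The same computation gives $\dot W=rW-c$, so $W-k$ is a bounded solution of $\dot N=rN-w$. Since $\liminf r>0$, it is the present value of wages. Then $\lambda=c/W$ satisfies (\ref{rec}).
\end{proof}

The only constant solution of (DE) is $(k^*,c^*)$, with $k^*$ as in (\ref{star}) and $c^*=f(k^*)$. Put $\kappa=-f''(k^*)\,c^*>0$. The linearized system has a non-zero solution proportional to $e^{-zt}$ when $z$ is a zero of
\begin{equation}
\Delta(z)=\gamma+(1-\gamma)\rho\,\hat h(z)-\frac{\rho}{z+\rho}-\frac{\kappa}{(z+\rho)^2}. \label{Delta}
\end{equation}

\subsection{Existence and uniqueness}

Our main result is proved in Appendix \ref{amain}.

\begin{theorem}\label{tmain}
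Assume that $h$ is hyperbolic or that $\gamma\ge1$. From every $k_0>0$ there is exactly one market equilibrium. It satisfies $c(t)=\sigma(k(t))$, where $\sigma$ is an increasing $C^1$ diffeomorphism of $(0,\infty)$ that does not depend on $k_0$, and
\[
\sigma<f\ \text{ on }(0,k^*),\qquad \sigma>f\ \text{ on }(k^*,\infty).
\]
Hence capital and consumption converge monotonically to $k^*$ and $c^*$. The speed of convergence $\mu:=\sigma'(k^*)-\rho$ is positive, and it is the only zero of $\Delta$ in $\Re z\ge0$.
\end{theorem}

The solvability of (\ref{rec}) is a hypothesis in \cite{EL06}, called Assumption A there. At equilibrium prices it is here part of the conclusion. So is the stationarity of aggregate behavior.

For every $\gamma>0$, the theorem covers all finite mixtures of decaying exponentials. It also covers the generalized hyperbolic functions $(1+\alpha s)^{-\beta/\alpha}e^{-\rho_1s}$ with $\alpha,\beta>0$ and $\rho_1\ge0$, whenever they are integrable. For $\gamma\ge1$ the discount rate may rise and fall, as it does for smoothed quasi-hyperbolic discount functions.

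\section{Indeterminacy with low risk aversion\label{sind}}

Theorem \ref{tmain} leaves out the case where $\gamma<1$ and $h$ is not hyperbolic. Call the steady state \emph{locally determinate} if there is an $\varepsilon>0$ such that, from every $k_0$ close enough to $k^*$, exactly one market equilibrium keeps $(k,c)$ within $\varepsilon$ of $(k^*,c^*)$.

\begin{theorem}\label{tthird}
\begin{enumerate}
\item[(i)] If $\gamma\ge1/3$, the steady state is locally determinate for every $h$ and $f$ satisfying (H) and (F).
\item[(ii)] If $\gamma<1/3$, there are a discount function satisfying (H) and a technology $f(k)=k^\alpha-k$, $0<\alpha<1$, with the following property. For every $\varepsilon>0$ and every $k_0$ close enough to $k^*$, a continuum of market equilibria from $k_0$ stay within $\varepsilon$ of $(k^*,c^*)$. When $k_0=k^*$, capital is non-monotone in all of them except the constant one.
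\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{athird}. Local indeterminacy thus requires both an elasticity of intertemporal substitution above $3$ and a discount rate that rises at some horizons.

\section{Comparative analysis\label{scomp}}

\subsection{The market and optimal growth}

By a \emph{Ramsey planner} we mean a constant positive discount rate together with a $C^2$ utility $v$ on $(0,\infty)$ such that $v'>0>v''$. Optimal capital paths of such a planner are monotone, so the equilibria of Theorem \ref{tthird}(ii) can be recognized from a single trajectory. Under the hypothesis of Theorem \ref{tmain}, even the set of all trajectories does not reveal time inconsistency. The construction is that of the inverse optimal problem of Kurz \cite{Kurz}, and Theorem \ref{tmain} supplies the properties it needs.

\begin{theorem}\label{tobs}
Assume that $h$ is hyperbolic or that $\gamma\ge1$, and fix $f$. There is a Ramsey planner whose optimal path from every $k_0$ is the market equilibrium. Her discount rate is $\rho$, and her utility $v$ is unique up to a positive affine transformation. Her risk aversion $\tilde\gamma=-c^*v''(c^*)/v'(c^*)$ satisfies
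\begin{equation}
\tilde\gamma=\frac{\kappa}{\mu(\mu+\rho)},\qquad
\frac{\tilde\gamma-1}{\mu+\rho}=(\gamma-1)\,\frac{1-\rho\hat h(\mu)}{\mu}. \label{apparent}
\end{equation}
\end{theorem}

\begin{proof}
The Euler equation at the steady state forces the discount rate to be $\rho$. Along the other paths it forces, up to a constant factor,
\[
v'(\sigma(k))=\exp\int_{k^*}^k\frac{\rho-f'(y)}{f(y)-\sigma(y)}\,dy .
\]
By Theorem \ref{tmain} the integrand is negative and continuous, with value $f''(k^*)/\mu$ at $k^*$. So this formula defines a $C^2$ utility on $(0,\infty)$ with $v'>0>v''$.

Along a market path, $e^{-\rho t}v'(c(t))=v'(c(0))P(0,t)$. Let $(\tilde k,\tilde c)$ be another feasible path from $k_0$, with $\tilde k\ge0$. Concavity of $f$ gives $\frac{d}{dt}[P(0,t)(\tilde k-k)]\le-P(0,t)(\tilde c-c)$. Therefore
\[
\int_0^Te^{-\rho t}[v(\tilde c)-v(c)]\,dt\le v'(c(0))\int_0^TP(0,t)(\tilde c-c)\,dt\le v'(c(0))P(0,T)k(T).
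\]
The right-hand side tends to $0$. The gap in the first inequality is non-decreasing in $T$, and becomes positive unless $\tilde c=c$ almost everywhere. So the market path is the unique optimum.

The first formula in (\ref{apparent}) follows from $\sigma'(k^*)=\mu+\rho$, and the second from $\Delta(\mu)=0$.
\end{proof}

The fictitious utility $v$ depends on the technology, and this makes the model testable. One non-constant trajectory $(k,c)$ reveals $f=\dot k+c$ on one side of $k^*$. Hence it reveals $\rho$ and $\kappa$, as well as $\mu=\lim\dot k/(k^*-k)$ and $\tilde\gamma$.

\begin{corollary}
Consider market economies with different technologies and the same preferences $(\gamma,h)$, where $h$ is hyperbolic or $\gamma\ge1$.
\begin{enumerate}
\item[(i)] For two economies with $\mu_1<\mu_2$, either $\tilde\gamma_1=\tilde\gamma_2=1$, or
\[
\frac{\mu_1}{\mu_2}<\frac{(\tilde\gamma_2-1)(\mu_1+\rho)}{(\tilde\gamma_1-1)(\mu_2+\rho)}<1 .
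\]
\item[(ii)] Suppose that the set of values of $\kappa$ has an accumulation point in $(0,\infty)$. Then one non-constant trajectory from each economy determines $\gamma$. If $\gamma\ne1$, these data also determine $h$.
\item[(iii)] Suppose in addition that the economies have the same $c^*$. Then a single Ramsey planner reproduces all their equilibria if and only if $\gamma=1$ or $h$ is exponential.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $1-\rho\hat h(\mu)=\rho\int_0^\infty h(s)(1-e^{-\mu s})\,ds$ is strictly increasing and strictly concave, and vanishes at $0$. With (\ref{apparent}) this gives (i).

Put $b=(\gamma-1)\rho\,(h'+\rho h)$, so that $\hat b(z)=(1-\gamma)\rho\,[1-(z+\rho)\hat h(z)]$. Then
\begin{equation}
\Delta(z)=\frac{G(z)-\kappa}{(z+\rho)^2},\qquad G(z):=(z+\rho)\big(\gamma z-\hat b(z)\big). \label{G}
\end{equation}
The function $G$ depends only on preferences, and each economy gives a value $G(\mu)=\kappa$. Since $G(0)=0$ and $G(+\infty)=+\infty$, the speeds $\mu$ accumulate in $(0,\infty)$. By analyticity the data determine $G$. They therefore determine $\gamma=\lim_{z\to+\infty}G(z)/z^2$, then $\hat b$, and then $\hat h$ if $\gamma\ne1$. This is (ii).

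In (iii), a common planner makes $\tilde\gamma=\gamma-\hat b(\mu)/\mu$ the same in all the economies. Then $\hat b(z)/z$ is constant. As $\hat b$ is bounded, $b=0$, which means that $\gamma=1$ or $h'=-\rho h$. Conversely, in these two cases $R\equiv\rho$ and we can take $v=u$.
\end{proof}

\subsection{The market and the planners}

Following \cite[Section 5]{EL06}, a \emph{centralized equilibrium} on an open interval $\Omega\subset(0,\infty)$ is a positive $C^1$ function $\sigma_p$ with two properties. First, every solution of $\dot k=f(k)-\sigma_p(k)$ starting in $\Omega$ stays in $\Omega$ and converges to one point $\bar k\in\Omega$. Second, the value $V_p(k_0)=\int_0^\infty h(t)u(\sigma_p(k(t)))\,dt$ is differentiable and satisfies $V_p'=u'\circ\sigma_p$.

\begin{theorem}\label{twelfare}
Let $h$ be hyperbolic, and consider any centralized equilibrium.
\begin{enumerate}
\item[(i)] We have $\bar k\le k^*$. The inequality is strict if $h$ is not exponential and $\sigma_p'(\bar k)\ne f'(\bar k)$.
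\item[(ii)] Suppose that $\bar k<k^*$ and $k_0\in\Omega\cap[\bar k,k^*]$. Then the decision-maker at every time $t\ge0$ strictly prefers the market path from $k_0$ to the planners' path from $k_0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{awelfare}. Part (i) rests on the steady state relation of \cite{EL06}. Part (ii) establishes, for the stated initial conditions, the ranking found in \cite{KKS}. It needs neither a closed form nor a selection among the planners' equilibria. In particular, if the planners have settled at $\bar k<k^*$, handing the economy over to the market benefits every generation, including the one that has to start saving.

\section{Conclusion\label{sconc}}

With CRRA utility and linear rules, hyperbolic discounting leaves the competitive growth model as determinate as the classical one. The long run depends on the discount function only through its integral. The rest of that function affects the speed of adjustment, and it can be recovered by varying the technology unless utility is logarithmic.

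Two questions remain. For $1/3\le\gamma<1$ and a discount function that is not hyperbolic, we have proved only local determinacy, and the global threshold may be higher than $1/3$. Also, our households share their preferences, and our arguments do not cover a population with several discount functions.

\appendix

\section{Proof of Theorem \ref{tmain}\label{amain}}

We show first that every equilibrium is bounded and spends long stretches of time near the steady state. We then find all the solutions that stay near the steady state forever, and follow them backward in time.

\subsection{Preliminaries}

The next lemma is a classical property of log-convex kernels (see \cite{CN}, and \cite{SW} for its economic meaning in discrete time). We include a proof. Put $\delta_0=\delta(0)$, and let $*$ denote ordinary convolution on $[0,\infty)$.

\begin{lemma}\label{lkernel}
If $h$ is hyperbolic, there is a non-negative measure $m$ on $(0,\infty)$, of total mass $\delta_0-\rho$, such that $h'+\delta_0h=m*h$ almost everywhere. It vanishes only if $h$ is exponential. Moreover,
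\begin{align}
1/\hat h(z)&=z+\rho+\int(1-e^{-zs})\,m(ds)\qquad(\Re z\ge0), \label{bern}\\
R(t)&=\rho+\int\Big(1-\frac{X(t+s)}{X(t)}\Big)m(ds). \label{Rm}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $\delta$ is $C^1$. Let $m$ be the continuous solution of the Volterra equation $m+m*h'=h''+\delta_0h'$. Integrating from $0$ gives $m*h=h'+\delta_0h$. Add $\delta(t)$ times the second equation to the first:
\[
m(t)=-\delta'(t)h(t)+\int_0^t[\delta(s)-\delta(t)]\,h(s)\,m(t-s)\,ds .
\]
The forcing term and the kernel are non-negative, so $m\ge0$ by successive approximation. Integrating $m*h=h'+\delta_0h$ over $(0,\infty)$ gives $H\int m=\delta_0H-1$.

In general, extend $\delta$ by $\delta_0$ to negative times, and put $\delta_j(t)=j\int_{t-1/j}^t\delta$ for $j\ge1$. These rates are $C^1$ and non-increasing, satisfy $\delta_j(0)=\delta_0$ and $\delta_j\ge\delta$, and converge to $\delta$ locally uniformly. The corresponding measures have mass at most $\delta_0$. Any vague limit $m$ of a subsequence satisfies $m*h=h'+\delta_0h$ outside its atoms. Letting $t\downarrow0$ shows that $m(\{0\})=0$, and the mass is computed as before.

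Taking Laplace transforms gives (\ref{bern}). Formula (\ref{Rm}) follows from $((-h')\star x)(t)=\delta_0X(t)-\int X(t+s)\,m(ds)$.
\end{proof}

We also use the following fact. If $y$ is bounded and $\pi$ is a finite measure on $[0,\infty)$, then as $T\to\infty$,
\begin{equation}
\Big|\int_0^T\!\!\int[y(t+s)-y(t)]\,\pi(ds)\,dt\Big|\le2\|y\|_\infty\int\min(s,T)\,\pi(ds)=o(T). \label{mean}
\end{equation}

\subsection{A priori bounds}

\begin{lemma}\label{lbounds}
In every market equilibrium, $(k,c)$ stays in a compact subset of $(0,\infty)^2$, and $k\le k_g$ from some time $t_1$ on.
\end{lemma}

\begin{proof}
Capital is bounded above, because $\dot k<f(k)$ and $f(k)<0$ for large $k$. It cannot remain in $[k_g,\infty)$ from some time on, since then $r\le0$, $w\ge f(k_g)$ and $N=\infty$. So $k(t_1)<k_g$ for some $t_1$.

If $k$ later exceeds $k_g$, there is a $t_2$ with $k(t_2)>k_g$ and $\dot k(t_2)>0$. By the above there is a first $t_3>t_2$ with $k(t_3)=k(t_2)$. On $[t_2,t_3]$ we have $r\le0\le R$, so $c(t_3)\le c(t_2)$. Then $\dot k(t_3)\ge\dot k(t_2)>0$, which is impossible at a first return from above. Thus $k\le k_g$ on $[t_1,\infty)$.

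Define $k_-$ by $f'(k_-)=\bar\delta$. When $k<k_-$ we have $r>0$ and $\dot c>0$. If also $\dot k<0$, then $\ddot k=r\dot k-\dot c<0$. These inequalities would persist and drive $k$ to $0$ in finite time. Hence $k\ge\min(k_0,k_-)$.

It follows that $\dot c/c$ is bounded. For a fixed large $T$ and all $t\ge t_1$,
\[
\int_t^{t+T}c=\int_t^{t+T}f(k)+k(t)-k(t+T)
\]
lies between two positive constants. Together these facts bound $c$ above and away from $0$.
\end{proof}

Consequently $X$ and $W$ lie between positive constants, $0<N<W$, and $(k,c)$ is Lipschitz. Let $t_j\to\infty$. A subsequence of the translates $(k,c)(t_j+\cdot)$ converges locally uniformly on $\mathbb R$. By dominated convergence the limit solves (DE) on $\mathbb R$, and it stays in the same compact set. We call it a \emph{limit solution}. If $k$ is constant in a limit solution, so is $c=f(k)-\dot k$, and the limit solution is $(k^*,c^*)$.

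\subsection{Return to the steady state}

\begin{lemma}\label{lreturn}
Assume that $h$ is hyperbolic or that $\gamma\ge1$. Then $(k^*,c^*)$ is a limit solution of every market equilibrium.
\end{lemma}

\begin{proof}
\emph{First case: $\gamma\ge1$.} We begin with the households. Since $cW=c^{1+\gamma}X$,
\[
(1+\gamma)\,c\dot W=\gamma\frac{d}{dt}(cW)+c^{1+\gamma}\dot X .
\]
By convexity, $y^{(1-\gamma)/2}-1\ge\frac{1-\gamma}{2}(y-1)$ for $y>0$. Use this in (\ref{Xdot}) with $y=c(t+s)^2/c(t)^2$:
\[
c^{1+\gamma}\dot X\ge\frac{1-\gamma}{2}\int_0^\infty(-h'(s))\,[c(t+s)^2-c(t)^2]\,ds=\frac{1-\gamma}{2}\,\frac{d}{dt}(h\star c^2).
\]
Both $cW$ and $h\star c^2$ are bounded. So, with $C$ independent of $T$,
\begin{equation}
\int_{t_1}^Tc\dot W\,dt\ge-C . \label{house1}
\end{equation}

We turn to production, and write $f$ for $f(k(t))$. We have $c\dot W=(f-\dot k)(\dot k+\dot N)$. By (\ref{budget}), $\dot k\dot N=\frac{d}{dt}(fN)-f\dot N-w\dot k$. Hence
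\begin{equation}
c\dot W=-\dot k^2+2f\dot N+(f+w)\dot k-\frac{d}{dt}(fN). \label{prod1}
\end{equation}
Since $f+w$ is a function of $k$, the last two terms have bounded integrals.

For fixed $N>0$, the expression $\dot N=f'(k)(k+N)-f(k)$ is strictly decreasing in $k$. It vanishes at a point $\chi(N)\in(0,k_g)$, which depends continuously on $N$. As $f$ increases on $(0,k_g]$, we get
\[
f(k)\,\dot N\le f(\chi(N))\,\dot N\qquad(t\ge t_1).
\]
The right-hand side has bounded integrals, because $N$ is bounded. Comparing (\ref{house1}) with (\ref{prod1}) yields $\int_0^\infty\dot k^2<\infty$. So $k$ is constant in every limit solution.

\medskip
\emph{Second case: $\gamma<1$ and $h$ is hyperbolic.} Put $q=r-\rho$ and $W^*=Hc^*$. We again begin with the households. The inequality between the arithmetic and geometric means, applied in (IE), gives $\rho W\le\gamma c+(1-\gamma)\rho\,h\star c$. Thus
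\[
qW=\dot W+c-\rho W\ge\dot W+(1-\gamma)\rho\int_0^\infty h(s)\,[c(t)-c(t+s)]\,ds .
\]
On the other hand, (DE), (\ref{Rm}) and $1-y\le-\ln y$ give
\[
q\le\gamma\,\frac{\dot c}{c}+\int[\ln X(t)-\ln X(t+s)]\,m(ds).
\]
By (\ref{mean}), $\int_0^TqW\ge-o(T)$ and $\int_0^Tq\le o(T)$. Therefore
\begin{equation}
\int_0^Tq\,(W-W^*)\,dt\ge-o(T). \label{house2}
\end{equation}

For production, put
\[
\xi=k-k^*,\qquad \eta=N+k^*-W^*,\qquad \theta=\frac{\eta}{N+k^*},\qquad D=c^*+\rho\xi-f(k).
\]
Then $W-W^*=\xi+\eta$ and $\theta W=\eta+\theta\xi$. By (\ref{budget}), $\dot N=qW+\rho\eta+D$. Hence
\[
q\,(W-W^*)-\theta\dot N=q\xi-\theta\,(q\xi+D)-\rho\,\theta\eta .
\]
Concavity of $f$ gives $0\le D\le-q\xi$, and clearly $\theta\eta\ge0$. So the right-hand side is at most $q\xi$ when $\theta\le0$, and at most $(1-\theta)q\xi$ when $\theta\ge0$. Now $1-\theta=W^*/(N+k^*)$ is bounded away from $0$, and so is $-f''$ on a compact interval containing $k^*$ and the range of $k$. For some $\epsilon_0>0$ we obtain
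\[
q\,(W-W^*)\le\theta\dot N-\epsilon_0\,\xi^2 .
\]
As $\theta$ is a bounded continuous function of $N$, the term $\theta\dot N$ has bounded integrals. With (\ref{house2}) this gives $\int_0^T\xi^2=o(T)$. So for each $j$ there is a $t_j\ge j$ with $\int_{t_j-j}^{t_j+j}\xi^2\le1/j$. Any limit solution along this sequence has $k\equiv k^*$.
\end{proof}

\subsection{The linearized system}

Write $\Delta=Q-Z$, where $Q=\gamma+(1-\gamma)\rho\hat h$. For real $\omega$, let $\vartheta=\arctan(\omega/\rho)$. Then $\rho/(i\omega+\rho)=e^{-i\vartheta}\cos\vartheta=\frac12+\frac12e^{-2i\vartheta}$, and
\begin{equation}
Z(i\omega)=\tfrac12+\big(\tfrac12+\kappa H^2\cos^2\vartheta\big)e^{-2i\vartheta}. \label{Z}
\end{equation}
So $Z(i\omega)$ lies outside the closed disc
\[
\mathbb D=\{\zeta:|\zeta-\tfrac12|\le\tfrac12\}=\{\zeta:|\zeta|^2\le\Re\zeta\},
\]
and $\Im Z(i\omega)<0$ for $\omega>0$.

\begin{lemma}\label{lroot}
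Assume that $h$ is hyperbolic or that $\gamma\ge1$. Then $\Delta$ has exactly one zero $\mu$ in $\Re z\ge0$. It is simple, real and positive.
\end{lemma}

\begin{proof}
We first exclude zeros on the imaginary axis. We have $\Delta(0)=-\kappa H^2\ne0$, and by symmetry it suffices to take $\omega>0$. Integration by parts gives $\Im\hat h(i\omega)=\omega^{-1}\int_0^\infty h'(s)(1-\cos\omega s)\,ds\le0$. If $\gamma\ge1$, it follows that $\Im Q(i\omega)\ge0>\Im Z(i\omega)$. If $h$ is hyperbolic, (\ref{bern}) gives $\Re[1/(\rho\hat h(i\omega))]\ge1$, so $\rho\hat h(i\omega)\in\mathbb D$. For $\gamma\le1$, convexity then gives $Q(i\omega)\in\mathbb D$.

Now move $\gamma$ to $1$. No zero meets the axis. No zero escapes to infinity, since $\Delta(z)\to\gamma$ as $|z|\to\infty$ in the closed half-plane, locally uniformly in $\gamma$. By the argument principle the number of zeros is constant. At $\gamma=1$ the equation is $z(z+\rho)=\kappa$, which has one simple root in the half-plane. A unique zero is real by symmetry.
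\end{proof}

Let $C_b$ be the space of bounded continuous functions on $[0,\infty)$, and $C_b^1$ the space of those whose derivative is also in $C_b$, with the usual supremum norms. In the variables $\xi=k-k^*$ and $y=\ln(c/c^*)$, the system (DE) reads $\mathcal F(\xi,y)=0$, where
\[
\mathcal F(\xi,y)=\big(\dot\xi-f(k^*+\xi)+c^*e^y,\ \gamma\dot y-f'(k^*+\xi)+R\big).
\]
This is a $C^1$ map from a neighborhood of $0$ in $(C_b^1)^2$ to $(C_b)^2$. With $b$ as in (\ref{G}), its derivative at $0$ is
\[
\mathcal L(\xi,y)=\big(\dot\xi-\rho\xi+c^*y,\ \gamma\dot y-f''(k^*)\xi+b\star y\big).
\]

\begin{lemma}\label{lindex}
Suppose that $\Delta$ has no zero on the imaginary axis and $n$ zeros, counted with multiplicity, in $\Re z>0$. Then $\mathcal L$ is onto and its kernel has dimension $n$. For each positive zero $\mu$, the kernel contains $\big(c^*/(\mu+\rho),\,1\big)e^{-\mu t}$.
\end{lemma}

\begin{proof}
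Since $\mathcal L$ is real, we may work with complex functions. Let $Sy=e^{-\rho\,\cdot}\star y$. This is the inverse of $\rho-d/dt:C_b^1\to C_b$. The equation $\mathcal L(\xi,y)=(p_1,p_2)$ is equivalent to $\xi=S(c^*y-p_1)$ together with
\[
Ay:=\gamma y-\gamma\rho Sy-\kappa S^2y-S(b\star y)=-S\big(p_2-f''(k^*)Sp_1\big).
\]
Any solution $y\in C_b$ of this equation is in $C_b^1$. So it suffices to study $A$ on $C_b$.

Give an operator $\beta I+a\star$, with $\beta$ constant and $a\in L^1(0,\infty)$, the symbol $\beta+\hat a$. The symbol determines the operator, and symbols multiply under composition. The operator $A$ is of this form, with symbol $\Delta$.

If $\gamma+\hat a$ vanishes at a point $\mu$ with $\Re\mu>0$, then
\[
(\gamma+\hat a(z))\,\frac{z+\rho}{z-\mu}=\gamma+\hat a(z)+(\mu+\rho)\,\frac{\hat a(z)-\hat a(\mu)}{z-\mu}.
\]
The last quotient is the transform of the integrable function $s\mapsto-\int_s^\infty e^{-\mu(t-s)}a(t)\,dt$. Removing the zeros one at a time, we get
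\[
\Delta(z)=(\gamma+\hat a_0(z))\prod_{j=1}^n\frac{z-\mu_j}{z+\rho},
\]
where $a_0\in L^1(0,\infty)$ and $\gamma+\hat a_0$ has no zero in $\Re z\ge0$. Under this condition, the half-line Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} says that $1/(\gamma+\hat a_0)=1/\gamma+\hat a_1$ for some $a_1\in L^1(0,\infty)$. So the first factor is the symbol of an invertible operator.

The $j$-th remaining factor is the symbol of $(-d/dt-\mu_j)S$. This operator maps $C_b$ onto $C_b$, and its kernel is spanned by $e^{-\mu_jt}$. The lemma follows.
\end{proof}

\begin{lemma}\label{llocal}
Suppose that the conclusion of Lemma \ref{lroot} holds. There are an $\varepsilon>0$, an open interval $J\ni k^*$, and a $C^1$ function $\sigma$ on $J$ with the following properties.
\begin{enumerate}
\item[(a)] $\sigma(k^*)=c^*$, $\sigma'(k^*)=\rho+\mu$, and $\sigma'>\max(0,f')$ on $J$.
\item[(b)] For $k_0\in J$, the solution of $\dot k=f(k)-\sigma(k)$, together with $c=\sigma(k)$, solves (DE) on $[0,\infty)$.
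\item[(c)] Every solution of (DE) on $[0,\infty)$ that stays at distance at most $\varepsilon$ from $(k^*,c^*)$ is one of these.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lindex}, the map $(\xi,y)\mapsto(\mathcal F(\xi,y),\xi(0))$ has an invertible derivative at $0$. By the inverse function theorem it is injective on a ball $B$ centered at $0$. Moreover, for $k_0$ in an open interval $J_0\ni k^*$, there is a solution in $B$ with $k(0)=k_0$, and it is a $C^1$ function of $k_0$. Let $\sigma(k_0)$ be its initial consumption. The form of the kernel of $\mathcal L$ gives $\sigma'(k^*)=\rho+\mu$.

Choose a smaller interval $J$ on which (a) holds and from which $k(t)$ remains in $J_0$. Forward translates of these solutions are solutions in $B$. Injectivity gives $c(t)=\sigma(k(t))$, which is (b).

By (DE), a solution that is uniformly close to $(k^*,c^*)$ has small derivatives. It therefore lies in $B$ and starts in $J$, which gives (c).
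\end{proof}

\subsection{Existence}

Take a solution from Lemma \ref{llocal}(b) with $k_0\ne k^*$, and let $\iota=\pm1$ be the sign of $k^*-k_0$. Then $\iota\dot k>0$ and $\iota\dot c>0$ on $[0,\infty)$.

Suppose that a solution is known on $[\tau,\infty)$. For $t<\tau$, the contributions of $[\tau,\infty)$ to $X(t)$ and to $((-h')\star x)(t)$ are known continuous functions of $t$, and the first is positive. In backward time (DE) is thus a Volterra integro-differential system with a locally Lipschitz right-hand side. By the contraction principle, the solution has a unique maximal extension to an interval $(t_-,\infty)$, with values in $(0,\infty)^2$. If $t_-$ is finite, $(k,c)$ has no limit in $(0,\infty)^2$ at $t_-$. By Proposition \ref{pchar}, the extension is a market equilibrium from each of its points.

\emph{The extension is monotone.} Suppose that $\iota\dot k$ and $\iota\dot c$ are positive on $(t_0,\infty)$, where $t_0>t_-$. It suffices to show that they are positive at $t_0$. The functions $\dot k$ and $\dot W$ are bounded on $[t_0,\infty)$, and
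\[
\ddot k=r\dot k-\dot c,\qquad \ddot W=r\dot W-\big(\dot c-f''(k)\dot k\,W\big).
\]
Since $r\to\rho>0$, we obtain
\[
\dot k(t_0)=\int_{t_0}^\infty P(t_0,s)\,\dot c\,ds,\qquad
\dot W(t_0)=\int_{t_0}^\infty P(t_0,s)\big(\dot c-f''(k)\dot k\,W\big)ds .
\]
Hence $\iota\dot k(t_0)>0$ and $\iota\dot W(t_0)>0$.

If $\gamma\ge1$, then $\iota x$ is non-increasing on $[t_0,\infty)$, so $\iota\dot X(t_0)\le0$ by (\ref{Xdot}). The relation $\gamma\dot c/c=\dot W/W-\dot X/X$ gives $\iota\dot c(t_0)>0$. If $\gamma<1$ and $h$ is hyperbolic, then $\iota X$ is non-decreasing on $[t_0,\infty)$, so $\iota(R(t_0)-\rho)\le0$ by (\ref{Rm}). Also $\iota(r(t_0)-\rho)>0$. Now (DE) gives $\iota\dot c(t_0)>0$.

\emph{The extension reaches every capital stock on its side of $k^*$.} Suppose instead that $k\to k_\flat\in(0,\infty)$ as $t\downarrow t_-$. Then $\dot c/c$ is bounded. If $t_-$ were finite, $c$ would have a finite positive limit there. So $t_-=-\infty$.

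The monotone function $c$ has a limit $c_\flat\in[0,\infty]$ at $-\infty$. Since $k$ converges, $c_\flat=f(k_\flat)$. This number is positive, because either $0<k_\flat<k^*$ or $c_\flat>c^*$. By dominated convergence $R\to\rho$ as $t\to-\infty$. Then $\gamma\dot c/c\to f'(k_\flat)-\rho\ne0$, which contradicts the convergence of $\ln c$.

We have obtained two \emph{branches}, on which $k$ runs through $(0,k^*)$ and through $(k^*,\infty)$. Writing $c=\sigma(k)$ along them extends $\sigma$ to a $C^1$ function on $(0,\infty)$, with $\sigma'=\dot c/\dot k>0$ away from $k^*$. The sign of $f-\sigma=\dot k$ is as stated in the theorem. Since $0<\sigma<f$ on $(0,k^*)$, we have $\sigma(0+)=0$. If $\sigma$ were bounded, $W=c^\gamma X$ would be bounded on the upper branch, contrary to $W>k$. So $\sigma$ maps onto $(0,\infty)$.

\subsection{Uniqueness}

Take any market equilibrium. Let $d(t)$ be the distance from $(k(t),c(t))$ to $(k^*,c^*)$, and let $\varepsilon$ be as in Lemma \ref{llocal}. By Lemma \ref{lreturn} there are $t_j\to\infty$ and $\ell_j\to\infty$ such that $d<\varepsilon$ on $[t_j,t_j+\ell_j]$.

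Suppose that $d>\varepsilon$ at arbitrarily large times. For large $j$, let $s_j$ be the last time before $t_j$ at which $d=\varepsilon$. Then $s_j\to\infty$. A limit solution along $(s_j)$ is at distance exactly $\varepsilon$ at time $0$, and at distance at most $\varepsilon$ afterwards. By Lemma \ref{llocal}(c) and the uniqueness of backward extensions, it is one of the two branches, up to a translation in time. But a limit solution stays in a compact subset of $(0,\infty)^2$, and the branches do not.

Hence $d\le\varepsilon$ from some time on. By Lemma \ref{llocal}(c) and backward uniqueness again, the equilibrium is constant or follows a branch on all of $[0,\infty)$. So $c=\sigma(k)$ throughout. The equation $\dot k=f(k)-\sigma(k)$ now determines $k$ from $k_0$, and with it $N$ and $\lambda$. \qed

\section{Proof of Theorem \ref{tthird}\label{athird}}

\subsection{Determinacy}

By Lemma \ref{llocal} and Proposition \ref{pchar}, it suffices to prove the conclusion of Lemma \ref{lroot} for $1/3\le\gamma<1$ and arbitrary $h$. By (\ref{Z}) and the deformation used in that lemma, it is enough to show that $Q(i\omega)\in\mathbb D$ for all $\omega>0$.

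The density $\rho h$ is a mixture of the uniform densities on the intervals $[0,T]$, with mixing probability $-\rho\,Th'(T)\,dT$. Since $\mathbb D$ is convex, we may replace $\rho\hat h(i\omega)$ by $\phi=(1-e^{-i\tau})/(i\tau)$, where $\tau=\omega T$. The disc is invariant under $\zeta\mapsto1-\zeta$, so we must prove that
\[
(1-\gamma)\,|1-\phi|^2\le\Re(1-\phi).
\]
As $1-\gamma\le2/3$, this follows from the non-negativity of
\[
g(\tau):=\tau^2\big[3\Re(1-\phi)-2|1-\phi|^2\big]=\tau^2+\tau\sin\tau+4\cos\tau-4 .
\]
We have $g(0)=0$ and
\[
g'(\tau)=(2+\cos\tau)\Big[\tau-\frac{3\sin\tau}{2+\cos\tau}\Big].
\]
The bracket vanishes at $0$ and has derivative $(1-\cos\tau)^2/(2+\cos\tau)^2\ge0$. So $g\ge0$.

\subsection{Indeterminacy}

Let $\gamma<1/3$. The function $G$ of (\ref{G}) equals $(z+\rho)[(z+\rho)Q(z)-\rho]$. In this form it is defined for every $h\in L^1$ with positive integral, and for fixed $z\ge0$ it is continuous in $h$.

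Take first $h=\rho^{-1}\mathbf 1_{[0,1]}$. Then $\rho\hat h(z)=(1-e^{-z})/z$, and
\[
\frac{G(z)}{z+\rho}=\Big(1-\frac{(1-\gamma)\rho}{2}\Big)z+\frac{(1-\gamma)(\rho-3)}{6}\,z^2+O(z^3).
\]
For $\rho=2/(1-\gamma)\in(2,3)$, the first coefficient vanishes and the second is negative. So $G(z_2)<0$ for some $z_2>0$. If we lower $\rho$ slightly, this inequality persists and $G'(0)$ becomes positive. We then have $G(z_1)>0>G(z_2)$ with $0<z_1<z_2$.

Since $\rho>1$, this step function is a limit in $L^1$ of functions that satisfy (H) and are proportional to $e^{-s}$ for $s\ge2$. Fix one of them for which the two inequalities still hold. Recall that $G(0)=0$ and $G(+\infty)=+\infty$. Hence, for every $\kappa\in(0,G(z_1))$, the function $\Delta$ has at least three positive zeros.

The function $\omega\mapsto\Im G(i\omega)$ is real analytic. By (\ref{G}) and the Riemann--Lebesgue lemma it equals $\gamma\rho\omega+o(\omega)$ at infinity, so it has finitely many zeros. We can therefore choose $\kappa\in(0,G(z_1))$ so that $\Delta$ has no imaginary zero. For $f(k)=k^\alpha-k$,
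\[
\kappa=(1-\alpha)(1+\rho)\Big(\frac{1+\rho}{\alpha}-1\Big),
\]
and this takes every positive value as $\alpha$ ranges over $(0,1)$.

By Lemma \ref{lindex}, $\mathcal L$ is onto, and its kernel has dimension $n\ge3$ and contains an element with $\xi(0)\ne0$. So the derivative at $0$ of $(\xi,y)\mapsto(\mathcal F(\xi,y),\xi(0))$ is onto, with a kernel of dimension $n-1\ge2$. Fix any neighborhood of $0$. By the implicit function theorem, for $k_0$ close enough to $k^*$ it contains an $(n-1)$-dimensional family of solutions of (DE) starting from $k_0$. If the neighborhood is small, they are market equilibria by Proposition \ref{pchar}.

Finally, if capital is monotone in an equilibrium, it converges. Then $k$ is constant in the limit solutions, so the limit is $k^*$. A monotone equilibrium from $k_0=k^*$ is therefore constant. \qed

\section{Proof of Theorem \ref{twelfare}\label{awelfare}}

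Put $\nu=\sigma_p'(\bar k)-f'(\bar k)$. Since $\bar k$ attracts, $\nu\ge0$. The planners' paths are monotone, so $|k(t)-\bar k|\le|k_0-\bar k|$. Also $(k(t)-\bar k)/(k_0-\bar k)\to e^{-\nu t}$ as $k_0\to\bar k$. Dominated convergence gives
\[
V_p'(\bar k)=u'(\sigma_p(\bar k))\,\sigma_p'(\bar k)\,\hat h(\nu).
\]
Hence $\sigma_p'(\bar k)\hat h(\nu)=1$, which is the relation found in \cite[Section 5]{EL06}. By (\ref{bern}),
\[
f'(\bar k)=\rho+\int(1-e^{-\nu s})\,m(ds).
\]
With Lemma \ref{lkernel}, this proves (i).

For (ii) we compare both regimes with the value $U(k)=Hu(f(k))$ of keeping capital constant. The function $U$ increases on $(0,k^*]$.

\emph{The planners.} We have $V_p(\bar k)=U(\bar k)$. On $\Omega\cap(\bar k,k^*]$ we have $\sigma_p>f$ and $Hf'\ge1$, so
\[
V_p'=u'(\sigma_p)<Hf'\,u'(f)=U' .
\]
Thus $V_p<U$ on that interval.

\emph{The market.} Let $V(k_0)=\int_0^\infty h(t)u(c(t))\,dt$ along the market path from $k_0$. Clearly $V(k^*)=U(k^*)$. We claim that $V(k_0)>U(k_0)$ for $k_0<k^*$. Consider the two probability densities
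\[
\pi_1(t)=\frac{h(t)x(t)}{X(0)},\qquad \pi_2(t)=\frac{P(0,t)c(t)}{W(0)} .
\]
By (\ref{budget}), $\int_t^\infty\pi_2=P(0,t)W(t)/W(0)$, so the hazard rate of $\pi_2$ is $\lambda(t)$. Since $h$ is hyperbolic, $h(t+s)\ge h(t)h(s)$. The hazard rate of $\pi_1$ is therefore
\[
\frac{h(t)x(t)}{\int_0^\infty h(t+s)x(t+s)\,ds}\le\frac{x(t)}{X(t)}=\lambda(t).
\]
So $\pi_1$ dominates $\pi_2$ stochastically. By Theorem \ref{tmain}, $1/c$ is decreasing, and hence
\[
\int_0^\infty\frac{\pi_1}{c}\,dt\le\int_0^\infty\frac{\pi_2}{c}\,dt=\frac1{W(0)}\int_0^\infty P(0,t)\,dt .
\]
Concavity gives $f(k_0)\le w(t)+r(t)k_0$. Multiply by $P(0,t)$ and integrate, using $\int_0^\infty r(t)P(0,t)\,dt=1$. This yields $f(k_0)\int_0^\infty P(0,t)\,dt\le W(0)$. We conclude that $f(k_0)\int_0^\infty\pi_1/c\le1$, that is,
\[
\int_0^\infty h(t)\,u'(c(t))\,[f(k_0)-c(t)]\,dt\le0 .
\]
Since $u$ is strictly concave and $c$ is not constant, $U(k_0)-V(k_0)$ is strictly smaller than this integral. The claim follows.

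Now let $k_0\in\Omega\cap[\bar k,k^*]$, and let $k_p$ and $k$ be the planners' path and the market path. Then $\bar k\le k_p(t)\le k_0\le k(t)\le k^*$, and
\[
V_p(k_p(t))\le U(k_p(t))\le U(k(t))\le V(k(t)).
\]
The first inequality is strict if $k_0>\bar k$, and the last is strict if $k_0<k^*$. Since $\bar k<k^*$, at least one of them is strict. \qed

\begin{thebibliography}{99}

\bibitem{Barro} R. J. Barro, Ramsey meets Laibson in the neoclassical growth model, \emph{Quarterly Journal of Economics} 114 (1999), 1125--1152.

\bibitem{Cabo} F. Cabo, G. Mart\'{\i}n-Herr\'an and M. P. Mart\'{\i}nez-Garc\'{\i}a, Present bias and the inefficiency of the centralized economy: the role of the elasticity of intertemporal substitution, \emph{Economic Modelling} (2020).

\bibitem{Cass} D. Cass, Optimum growth in an aggregative model of capital accumulation, \emph{Review of Economic Studies} 32 (1965), 233--240.

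\bibitem{CN} Ph. Cl\'ement and J. A. Nohel, Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels, \emph{SIAM Journal on Mathematical Analysis} 12 (1981), 514--535.

\bibitem{EL06} I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, arXiv:math/0604264 (2006).

\bibitem{EL08} I. Ekeland and A. Lazrak, Equilibrium policies when preferences are time inconsistent, arXiv:0808.3790 (2008).

\bibitem{GG} T. Gabrieli and S. Ghosal, Non-existence of competitive equilibria with dynamically inconsistent preferences, \emph{Economic Theory} 52 (2013), 299--313.

\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{Karp} L. Karp, Non-constant discounting in continuous time, \emph{Journal of Economic Theory} 132 (2007), 557--568.

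\bibitem{Koopmans} T. C. Koopmans, On the concept of optimal economic growth, in \emph{The Econometric Approach to Development Planning}, North-Holland, 1965.

\bibitem{KKS} P. Krusell, B. Kuru\c{s}\c{c}u and A. A. Smith, Jr., Equilibrium welfare and government policy with quasi-geometric discounting, \emph{Journal of Economic Theory} 105 (2002), 42--72.

\bibitem{KS} P. Krusell and A. A. Smith, Jr., Consumption-savings decisions with quasi-geometric discounting, \emph{Econometrica} 71 (2003), 365--375.

\bibitem{Kurz} M. Kurz, On the inverse optimal problem, in \emph{Mathematical Systems Theory and Economics}, Springer, 1969.

\bibitem{LM} E. G. J. Luttmer and T. Mariotti, Subjective discounting in an exchange economy, \emph{Journal of Political Economy} 111 (2003), 959--989.

\bibitem{SW} M. S\'aez-Mart\'{\i} and J. W. Weibull, Discounting and altruism to future decision-makers, \emph{Journal of Economic Theory} 122 (2005), 254--266.

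\end{thebibliography}

\end{document}
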